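# EXACT INFINITE HORIZON CONTROL OF A REGULAR GRADED MANPOWER SYSTEM UNDER LIGHT DISCOUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grinold and Stanford obtained lower bounds on the infinite horizon cost of a graded manpower system with restricted staff distributions. We obtain the exact cost and all optimal policies for *regular* systems: those whose steady state linear program is nondegenerate and whose characteristic polynomial has no zero on the unit circle. For each promotion matrix, almost all constraint and cost data are either infeasible or regular.

For a regular system and all growth-adjusted discount factors in an interval $[\alpha_0,1]$, a finite linear program followed by one stationary linear appointment rule is optimal from every point in the relative interior of the feasible starting set. The horizon needed is logarithmic in the inverse distance to the boundary, and the optimal cost is locally piecewise linear on that interior. We also prove Grinold and Stanford's average cost conjecture whenever some admissible steady state makes appointments in every rank. Three rank examples show that this conjecture and their piecewise linearity conjecture both fail without restrictions.

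## INTRODUCTION

This paper concerns the least cost operation of a manpower system whose staff distribution must stay in a polyhedral cone forever. Grinold and Stanford [9, Theorems 4 and 5] bounded the average and discounted costs from below by aggregated linear programs, and derived linear appointment rules from them. The bounds need not be attained, and the rules may leave the cone. Three questions remained:

- (i) Is the optimal average cost constant on the relative interior of the feasible starting set, as they conjectured?
- (ii) How accurate is the discounted bound, and can a finite program close the gap?
- (iii) Are the optimal discounted cost and policy piecewise linear, as they suspected?

The closest work on (ii) is that of Grinold [7], whose finite horizon values converge to the optimum in the limit, and of Grinold and Hopkins [8], who obtain finite equivalents under special conditions on the stationary stage. We obtain equality at a finite horizon for almost all data, provided discounting is light. Analogous finite determination results hold for quadratic regulators with an interior set point [2] and in $\ell^1$ control [3]. Attainable and maintainable staff structures are studied in [4].

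Our tools come from turnpike theory. Value losses, and the exclusion of characteristic roots of modulus one, are classical there; see McKenzie [12]. The use of the product of state and price deviations as a Lyapunov function is found in Cass and Shell [1]. The convergence theorems of [1] and [14] rely on curvature, which a linear model lacks. Here complementary slackness takes its place, and identifies the optimal basis after finitely many periods. Particular discounted linear models are solved in [11], and [13] shows that such models can be chaotic.

We use the model of [9]. There are $n$ ranks. The row vectors $x(t)$ of staff and $u(t)$ of appointments satisfy

$$x(t+1)=x(t)Q+u(t),\quad u(t)\ge0,\quad x(t)f=\delta^t xf,\quad x(t)A\ge0,\quad x(0)=x\ge 0. \tag{1}$$

Here $Q\ge0$, $f>0$, $v=(\delta I-Q)f>0$, and $A$ has $K$ columns. Period $t$ costs $\alpha^t[x(t)c+u(t)d]$, where $0<\alpha\delta\le1$.

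Measure rank $i$ at time $t$ in units of $\delta^txf/f_i$. This replaces $Q_{ij}$ by $Q_{ij}f_j/(\delta f_i)$ and $\alpha$ by $\alpha\delta$, and rescales $A,c,d$. We may therefore assume that $\delta=1$, that $f$ is the column $e$ of ones, and that all states lie in $S=\{x\ge0\mid xe=1\}$.

A solution of (1) is a *feasible path*. Let $X\subseteq S$ be the set of starting points of infinite feasible paths; this is $C^\infty\cap S$ in the notation of [9]. It is compact and convex. The admissible steady states form the polytope

$$Y=\{y\mid ye=1,\ y(I-Q)\ge0,\ yA\ge0\}.$$

The cost per period at $y\in Y$ is $yg$, where $g=c+d-Qd$. The *steady state program* is

$$g^*=\min_{y\in Y}yg=y^*g. \tag{2}$$

Let $\overline W(x)$ be the infimum over feasible paths of the upper limit of average cost. For $\alpha<1$ let $W_\alpha(x)$ be the least discounted cost. Limit points of the time averages of a feasible path lie in $Y$. Thus $Y$ is nonempty if $X$ is. The bounds of [9] are $\overline W(x)\ge g^*$ and $W_\alpha(x)\ge V_\alpha(x)$, where

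$$V_\alpha(x)=\min\Big\{\bar xc+\bar ud\ \Big|\ \bar x=x+\alpha(\bar xQ+\bar u),\ \bar u\ge0,\ \bar xA\ge0,\ \bar xe=\tfrac1{1-\alpha}\Big\}. \tag{3}$$

Section I proves the average cost conjecture, and estimates $W_\alpha-V_\alpha$, when some point of $Y$ appoints in every rank. Section II defines regular systems and shows that they are generic. Section III contains the main result, Theorem 3: for regular systems and $\alpha$ near one, a finite linear program is exact at every start in $\operatorname{ri}X$. Section IV uses the faculty model of [9] to show why restrictions are needed. Its first example also shows that Theorem 4(iii) of the report [9] is incorrect as stated.

We write ri for relative interior, and $\|\cdot\|$ for the sum of the absolute entries of a vector or matrix. An index set used as a subscript selects components or columns. The symbols $k,k_0,k_1,\dots$ denote positive constants that depend on the data $Q,A,c,d$ and on fixed choices made from them, but not on $x$, $\alpha$ or the horizon. The value of $k$ may change from line to line.

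## I. AVERAGE COST AND THE ACCURACY OF THE AGGREGATE BOUND

In this section we assume:

**(H)** There is a $y^\circ\in Y$ with $u^\circ=y^\circ(I-Q)>0$.

Fix $y^\circ$ and put $\gamma=\min_iu_i^\circ$. Let $\tau(x)$ be the least number of periods in which a feasible path can lead from $x$ to $y^\circ$. Define

$$X_m=\{x\in X\mid\tau(x)\le m\},\qquad X^\circ=\bigcup_mX_m .$$

The first lemma is a variant of the mixing used by Gale [5] to construct good programs.

**Lemma 1:**

Let $x'(t)$ be a feasible path, and let $\lambda_t\in[0,1]$ satisfy $|\lambda_{t+1}-\lambda_t|\le\gamma\lambda_t$. Then $\lambda_ty^\circ+(1-\lambda_t)x'(t)$ is a feasible path.

**Proof:**

By convexity, only the appointments need checking. They equal

$$\lambda_tu^\circ+(1-\lambda_t)u'(t)+(\lambda_{t+1}-\lambda_t)\,(y^\circ-x'(t+1)).$$

Each component is at least $\gamma\lambda_t-|\lambda_{t+1}-\lambda_t|\ge0$. ||

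**Lemma 2:**

(i) If $x=\varepsilon y^\circ+(1-\varepsilon)x'$ with $x'\in X$ and $0<\varepsilon\le1$, then $\tau(x)\le\lceil\log(1/\varepsilon)/\log(1+\gamma)\rceil$.

(ii) $\operatorname{ri}X\subseteq X^\circ$. If $x\in X$ has distance $\Delta>0$ from the relative boundary, then
$$\tau(x)\le\lceil\log(1+2/\Delta)/\log(1+\gamma)\rceil .$$

(iii) Each $X_m$ is a polytope, and each compact subset of $X^\circ$ lies in some $X_m$.

**Proof:**

For (i), use Lemma 1 with $\lambda_t=\min\{1,\varepsilon(1+\gamma)^t\}$. For (ii), apply (i) with $x'=x+\frac\Delta2(x-y^\circ)\in X$. If $X$ is a single point there is nothing to prove.

Since $y^\circ$ is steady, $X_m$ is a projection of the polytope of $m$ period feasible paths ending at $y^\circ$. For the last assertion it suffices to show that $\tau$ is bounded on a neighborhood in $X$ of each $x\in X_m$.

Hoffman's theorem [10] bounds the distance to the solution set of a consistent linear system by a constant times the violation, with a constant depending only on the coefficient matrix. Hence every $\tilde x\in X$ near $x$ has an $m$ period feasible path ending at a point $z$ near $y^\circ$. Then $y^\circ-zQ\ge0$, so $\tau(\tilde x)\le m+1$. ||

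**Theorem 1:**

Assume (H), and let $x\in X^\circ$.

(i) There is a feasible path from $x$ with $\sum_{t\ge0}|x(t)c+u(t)d-g^*|\le k(1+\tau(x))$. In particular, $\overline W=g^*$ throughout $\operatorname{ri}X$.

(ii) For every $\alpha\in(0,1)$, $\ 0\le W_\alpha(x)-V_\alpha(x)\le k(1+\tau(x))$.

**Proof:**

Go to $y^\circ$ in $\tau(x)$ periods. Then follow

$$y^*+(1-\gamma)^j(y^\circ-y^*),\qquad j=0,1,2,\dots, \tag{1}$$

which is feasible by Lemma 1. Costs per period are bounded, and along (1) they approach $g^*$ geometrically. This proves (i), and gives $W_\alpha(x)\le g^*/(1-\alpha)+k(1+\tau(x))$.

By duality in the steady state program, $g=(I-Q)p+Ar+g^*e$ for some $p,r\ge0$. With $h=p-d$ we have $c=(I-Q)h+Ar+g^*e$ and $d\ge-h$. Every feasible pair in the definition of $V_\alpha(x)$ therefore satisfies

$$\bar xc+\bar ud\ \ge\ \frac{g^*}{1-\alpha}+\big[x-(1-\alpha)(\bar xQ+\bar u)\big]h .$$

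The bracket is a difference of two points of $S$. Hence $V_\alpha(x)\ge g^*/(1-\alpha)-2\|h\|$, and (ii) follows. ||

## II. REGULAR SYSTEMS

Put $F=[I,\ A]$ and $G=[Q,\ 0]$. The $n+K$ slacks in period $t\ge1$ are

$$s(t)=x(t)F-x(t-1)G=[\,u(t-1),\ x(t)A\,].$$

Let $s^*=y^*(F-G)$, and let $B$ be the set of indices at which $s^*$ vanishes. It consists of a set $N$ of ranks without appointments and a set $J$ of binding columns of $A$. We call the system *regular* if some optimal steady state $y^*$ has these two properties.

**(R1)** $|B|=n-1$, and $g=(F-G)p^*+g^*e$ for a vector $p^*$ that is positive on $B$ and zero elsewhere.

**(R2)** The characteristic polynomial $\chi(z)=\det[(zI-Q)_N,\ A_J,\ e]$ has no zero with $|z|=1$.

Define the square matrices

$$L_0=[F_B,\ e],\qquad L_1=[G_B,\ 0].$$

Then $\det(zL_0-L_1)=z^{|J|+1}\chi(z)$. In a regular system we can solve $w(L_0-L_1)=(1,\dots,1,0)$. A small step from $y^*$ in the direction $w$ gives a steady state $y^\circ$ with

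$$s^\circ=y^\circ(F-G)>0 .$$

Thus (H) holds. For regular systems we always define $\tau$ using such a $y^\circ$.

**Theorem 2:**

Fix $Q$ and $K$. There is a nonzero polynomial in the entries of $A$ and $g$ such that, wherever it does not vanish, either $X$ is empty or the system is regular. Moreover, (R1) implies (R2) when $J$ is empty.

**Proof:**

Consider any index sets with $|N|+|J|=n-1$. Choose a rank $i_0\notin N$. First take the columns of $A_J$ to be the unit vectors of the other ranks outside $N$.

If $\chi(z)=0$, there is a complex row vector $w\ne0$, supported on $N\cup\{i_0\}$, with $we=0$ and $zw_N=(wQ)_N$. Define a stochastic matrix $\hat Q$ on $N\cup\{i_0\}$ by

$$\hat Q_{ij}=Q_{ij}\quad(j\in N),\qquad \hat Q_{ii_0}=1-\sum_{j\in N}Q_{ij}\ge v_i .$$

Then $w\hat Q=zw$, because the two sides agree on $N$ and both have sum zero. Subtracting $\min_iv_i$ from every entry of column $i_0$ leaves $w\hat Q$ unchanged. The resulting matrix is nonnegative with row sums $1-\min_iv_i$. Hence $|z|\le1-\min_iv_i<1$. The case of empty $J$ proves the last assertion.

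The coefficient of $z^{|N|}$ in $\chi$ is $\det L_0$, which is $\pm1$ for this special $A_J$. Multiply it by the resultant of $\chi(z)$ and $z^{|N|}\chi(1/z)$, both taken with formal degree $|N|$. The product is a polynomial in $A$ that is nonzero at the special $A_J$. Wherever it is nonzero, (R2) holds, since a zero of the real polynomial $\chi$ on the unit circle is also a zero of its reversal.

We use two more families of polynomials.

- For $|N|+|J|=n-1$, take the components of $\operatorname{adj}(L_0-L_1)g$. They are nonzero polynomials because $L_0-L_1$ is invertible for some $A$.
- For $|N|+|J|=n$, take $\det[(I-Q)_N,A_J]$. It is nonzero when $A_J$ consists of the remaining columns of $I-Q$.

Suppose that the product of all these polynomials is nonzero and that $X$ is nonempty. Let $y^*$ be an optimal vertex of $Y$. It has at least $n-1$ zero slacks, and the second family excludes $n$. Its multipliers are nonnegative by duality and nonzero by the first family. Thus (R1) and (R2) hold. ||

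## III. EXACT SOLUTION BY A FINITE LINEAR PROGRAM

Throughout this section the system is regular. We first express cost in terms of slacks, and then find a terminal charge that accounts for the periods beyond the horizon.

By the Weierstrass canonical form [6, Chapter XII], a real square pencil with determinant not identically zero is equivalent to $\operatorname{diag}(zI-H,\ zH'-I)$ with $H'$ nilpotent. Apply this to $zL_0-L_1$. By (R2) we can split $H$ into blocks with eigenvalues inside and outside the unit circle, and invert the latter block. This gives real invertible matrices $U,Z$ such that

$$UL_0Z=\begin{bmatrix}I&0\\0&M_b\end{bmatrix},\qquad UL_1Z=\begin{bmatrix}M_a&0\\0&I\end{bmatrix},\qquad \|M_a^j\|,\ \|M_b^j\|\le k\rho^j \tag{1}$$

for some $\rho\in(0,1)$. The second block may be empty.

Write $\xi(t)=x(t)-y^*=[a(t),b(t)]U$. Then $b(t)=\xi(t)\Pi$, where $\Pi$ is the second block of columns of $U^{-1}$. Along a feasible path $\xi(t)L_0-\xi(t-1)L_1=[s_B(t),0]$, that is,

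$$[\,a(t)-a(t-1)M_a,\ \ b(t)M_b-b(t-1)\,]=[s_B(t),0]Z. \tag{2}$$

Since $b(t)$ is bounded, iteration of (2) along an infinite feasible path gives

$$\|b(T)\|\le k\sum_{j\ge1}\rho^{j-1}\|s_B(T+j)\|. \tag{3}$$

Define prices $p^\alpha$, zero outside $B$, and a scalar $\psi^\alpha$ by

$$(F-\alpha G)p^\alpha+\psi^\alpha e=c+d/\alpha-Qd .$$

The matrix of this system is $L_0-\alpha L_1$, and at $\alpha=1$ its solution is $p^*,g^*$. Choose $\alpha_1\in(\rho,1)$ and $\kappa>0$ so that, for $\alpha_1\le\alpha\le1$, the matrix is invertible and

$$p_i^\alpha\ge\kappa\quad(i\in B),\qquad s_i^*\ge\kappa\quad(i\notin B).$$

We restrict $\alpha$ to this interval. With $h_\alpha=c-Qd+\alpha Gp^\alpha$, substitution gives

$$x(t)c+u(t)d=x(t)h_\alpha-\alpha x(t+1)h_\alpha+\alpha[\psi^\alpha+s(t+1)p^\alpha]. \tag{4}$$

Call $\sum_{t\ge1}\alpha^ts(t)p^\alpha$ the *loss* of a path. For $\alpha<1$, (4) shows that the discounted cost is the loss plus

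$$\ell_\alpha(x)=xh_\alpha+\alpha\psi^\alpha/(1-\alpha).$$

For $\alpha=1$ we use the total excess cost $\sum_{t\ge0}[x(t)c+u(t)d-g^*]$, and denote its infimum by $W_1(x)$. If the loss is infinite, (4) shows that this sum is $+\infty$. If the loss is finite, then $s_B(t)\to0$, so $x(t)\to y^*$ by (2) and (3). The sum is then the loss plus $\ell_1(x)=(x-y^*)h_1$. In all cases, therefore, an optimal path is one of least loss.

By (3) and $\alpha\ge\rho$, there is an $\eta>0$, independent of $\alpha$ and $T$, such that every infinite feasible path satisfies

$$\eta\alpha^{T+1}\|b(T)\|\le\sum_{t>T}\alpha^ts(t)p^\alpha. \tag{5}$$

This suggests the program

$$\begin{aligned}\text{Minimize}\quad&\sum_{t=1}^T\alpha^ts(t)p^\alpha+\eta\alpha^{T+1}\|(x(T)-y^*)\Pi\|\\ \text{Subject to}\quad&s(t)=x(t)F-x(t-1)G\ge0,\quad x(t)e=1,\qquad t=1,\dots,T,\\&x(0)=x .\end{aligned} \tag{6}$$

With at most $n$ extra variables for the absolute values, (6) is a linear program. Let $R_T(x)$ be its optimal value.

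Beyond the horizon we use the rule $\xi(t+1)=\xi(t)M$, where $M=U^{-1}\operatorname{diag}(M_a,0)U$. Since $x(t)e=1$, this is the stationary linear appointment rule

$$u(t)=x(t)D,\qquad D=ey^*+(I-ey^*)M-Q. \tag{7}$$

Suppose (7) is applied from a state with $b(T)=0$. By (2), it keeps $b(t)=0$, $x(t)e=1$ and $s_B(t)=0$ for $t>T$. Also $\|\xi(t)\|\le k\rho^{t-T}\|\xi(T)\|$. The slacks outside $B$ are positive at $y^*$. Hence there is an $\varepsilon_0>0$ such that (7) is feasible forever, with no further loss, whenever

$$b(T)=0\quad\text{and}\quad\|\xi(T)\|\le\varepsilon_0. \tag{8}$$

**Theorem 3:**

For each regular system there are constants $\alpha_0<1$ and $k_0$ such that the following hold for all $\alpha\in[\alpha_0,1]$.

(i) For all $x\in X$ and $T\ge1$, $\ \ell_\alpha(x)+R_T(x)\le W_\alpha(x)$.

(ii) If $x\in X^\circ$ and $T\ge k_0(1+\tau(x))$, then
$$W_\alpha(x)=\ell_\alpha(x)+R_T(x).$$

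(iii) For such $x$ and $T$, every optimal solution of (6) satisfies (8). The optimal infinite paths are exactly these solutions continued by rule (7). All of them converge geometrically to $y^*$.

In particular, a horizon of order $\log(2+1/\Delta)$ suffices at distance $\Delta$ from the relative boundary of $X$, uniformly in $\alpha$.

**Proof:**

Part (i) follows from (5). For the rest, put $m=1+\tau(x)$, let $T\ge m$, and let $x(t)$ be any optimal solution of (6). We show that its shadow prices approach $p^\alpha$ geometrically.

*Step 1: optimality conditions.* Linear programming duality provides multipliers $\alpha^tp(t)\ge0$ and $\alpha^t\varphi(t)$ for the constraints of period $t$, and a vector $\zeta$ for the terminal charge. They satisfy

$$s(t)p(t)=0,\qquad|\zeta_i|\le\eta,\qquad b(T)\zeta=\eta\|b(T)\|, \tag{9}$$

and the Lagrangian

$$\sum_{t=1}^T\alpha^t\big[\tilde s(t)(p^\alpha-p(t))-(\tilde x(t)e-1)\varphi(t)\big]+\alpha^{T+1}\tilde b(T)\zeta \tag{10}$$

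equals $R_T(x)$ for every sequence $\tilde x(t)$ with $\tilde x(0)=x$.

For $t\le T$ put

$$q(t)=p(t)-p^\alpha,\qquad\pi(t)=\begin{bmatrix}q_B(t)\\\varphi(t)\end{bmatrix},\qquad\omega(t)=q_{B^c}(t)=p_{B^c}(t).$$

Extend $q$ and $\varphi$ to $T+1$ by setting $\omega(T+1)=0$ and $\pi(T+1)=Z\begin{bmatrix}0\\\zeta\end{bmatrix}$. By (1), $Gq(T+1)=\Pi\zeta$. The coefficients of $\tilde x(t)$ in (10) vanish, so

$$Fq(t)+e\varphi(t)=\alpha Gq(t+1),\qquad1\le t\le T. \tag{11}$$

*Step 2: the prices at time $m$.* Let $\tilde x(t)$ reach $y^\circ$ at time $m-1$, remain there at time $m$, and then follow the path (1) of Section I. Its loss is at most $km$. By (5), its objective value in (6) is also at most $km$.

By (10) and $|\zeta_i|\le\eta$, that value is at least

$$R_T(x)+\sum_{t=1}^T\alpha^t\tilde s(t)p(t)\ \ge\ \alpha^ms^\circ p(m).$$

Since $s^\circ>0$, the number $P=1+\|q(m)\|$ satisfies

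$$P\le km\alpha^{-m}. \tag{12}$$

*Step 3: a Lyapunov function.* Define

$$\Gamma(t)=\xi(t-1)Gq(t),\qquad\Lambda(t)=s(t)p^\alpha+s^*p(t).$$

Multiply (11) on the left by $\xi(t)$. We have $\xi(t)e=0$ and $\xi(t)F=\xi(t-1)G+s(t)-s^*$. Also $s(t)p(t)=s^*p^\alpha=0$, so $(s(t)-s^*)q(t)=-\Lambda(t)$. Therefore

$$\Gamma(t)-\alpha\Gamma(t+1)=\Lambda(t)\ge\kappa\|\omega(t)\|,\qquad1\le t\le T. \tag{13}$$

By (9), $\Gamma(T+1)=b(T)\zeta\ge0$. Using (13) and the boundedness of $\xi$, we obtain

$$0\le\Gamma(t)\le k\|q(t)\|\le k(\|\pi(t)\|+\|\omega(t)\|). \tag{14}$$

*Step 4: bounding all prices by $\Lambda$.* Equation (11) can be written

$$L_0\pi(t)-\alpha L_1\pi(t+1)=\alpha G_{B^c}\omega(t+1)-F_{B^c}\omega(t).$$

Let $\pi_a,\pi_b$ be the two blocks of $Z^{-1}\pi$. Multiplication by $U$ gives

$$\pi_a(t)-\alpha M_a\pi_a(t+1)=\beta_a(t),\qquad M_b\pi_b(t)-\alpha\pi_b(t+1)=\beta_b(t),$$

where $\|\beta_a(t)\|+\|\beta_b(t)\|\le k(\|\omega(t)\|+\|\omega(t+1)\|)$.

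We have $\pi_a(T+1)=0$. The vector $\pi_b(m)$ is the second block of $UL_1\pi(m)=UG_Bq_B(m)$, so $\|\pi_b(m)\|\le kP$. For $m\le t\le T+1$ the recursions yield

$$\pi_a(t)=\sum_{j=t}^T(\alpha M_a)^{j-t}\beta_a(j),$$

$$\pi_b(t)=(M_b/\alpha)^{t-m}\pi_b(m)-\frac1\alpha\sum_{j=m}^{t-1}(M_b/\alpha)^{t-1-j}\beta_b(j).$$

Fix $\theta_1>1$ with $\theta_1\rho<\alpha_1$. For $1\le\theta\le\theta_1$, put

$$\Omega=\sum_{t=m}^T\theta^{t-m}\Lambda(t).$$

Take norms in the two formulas, multiply by $\theta^{t-m}$, and sum over $t$. The geometric series that arise have ratios at most $\rho$ and $\theta_1\rho/\alpha_1$. Together with (13) and $\omega(T+1)=0$, this gives

$$\sum_{t=m}^{T+1}\theta^{t-m}\big(\|\pi(t)\|+\|\omega(t)\|\big)\le k_1(P+\Omega), \tag{15}$$

where $k_1$ is independent of $\theta$ as well as of $\alpha$, $x$ and $T$.

*Step 5: geometric convergence of the prices.* Sum (13) with weights $\theta^{t-m}$, and then use (14) and (15):

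$$\begin{aligned}\Omega&=\Gamma(m)+\Big(1-\frac\alpha\theta\Big)\sum_{t=m+1}^T\theta^{t-m}\Gamma(t)-\alpha\theta^{T-m}\Gamma(T+1)\\&\le k_2P+\Big(1-\frac\alpha\theta\Big)k_2(P+\Omega).\end{aligned}$$

The constant $k_2$ is also independent of $\theta$. Now fix $\theta\in(1,\theta_1]$ and $\alpha_0\in[\alpha_1,1)$ with $(1-\alpha_0/\theta)k_2\le\frac12$. These choices do not depend on $x$.

For $\alpha\ge\alpha_0$, the finite sum $\Omega$ is then at most $(2k_2+1)P$. From (12) and (15),

$$\|\pi(t)\|\le km\,\alpha_0^{-m}\,\theta^{m-t},\qquad m\le t\le T+1. \tag{16}$$

*Step 6: exactness.* Since $m\le2^m$, (16) provides an integer $k_3\ge1$ such that

$$\|q_B(t)\|<\kappa\quad\text{and}\quad\|\pi_b(t)\|<\eta\qquad\text{for }k_3m\le t\le T+1 .$$

Put $t_0=k_3m$ and suppose $T\ge t_0$. Then $p_B(t)>0$ for $t_0\le t\le T$, so $s_B(t)=0$ in those periods. Also $\|\zeta\|=\|\pi_b(T+1)\|<\eta$, so (9) forces $b(T)=0$.

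By (2), $a(T)=a(t_0)M_a^{T-t_0}$, and hence $\|\xi(T)\|\le k\rho^{T-t_0}$. Thus (8) holds once $T-t_0$ is at least a constant $k_4$. Take $k_0=k_3+k_4$.

Continuation by (7) now gives an infinite feasible path with loss $R_T(x)$. With (i), this proves (ii) and shows that the continued path is optimal.

Conversely, take any optimal infinite path. Its loss is $R_T(x)$, so by (5) its first $T$ periods solve (6). Therefore $b(T)=0$, and the path incurs no loss after $T$. Thus $s_B(t)=0$ for $t>T$. By (2) and (3), the path obeys (7) from time $T$ onward. ||

One need not know $k_0$ or $\tau(x)$ to use the theorem. Solve (6) for $T=1,2,4,\dots$ until (8) holds. That test certifies optimality, and Theorem 3 bounds the horizon at which it is passed. When $J$ is empty, rule (7) appoints in a single rank, as does the rule of [9, Theorem 4]. Otherwise it varies the mix of appointments so that the binding restrictions continue to hold with equality.

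**Theorem 4:**

Let the system be regular.

(i) For $\alpha\in[\alpha_0,1]$, $W_\alpha$ is convex and piecewise linear on each $X_m$, and an optimal first appointment can be chosen continuous and piecewise linear there. Thus both have finitely many pieces on every compact subset of $\operatorname{ri}X$. If every feasible start can reach $y^\circ$, then $X$ is a polytope and both have finitely many pieces on all of $X$.

(ii) For each $x\in X^\circ$ there is an $\alpha_x<1$ and a single path that is optimal for every $\alpha\in[\alpha_x,1]$.

**Proof:**

On $X_m$ one horizon $T$ serves for all $x$, and $x$ enters (6) affinely. Treating the $s(t)$ as variables puts $x$ in the right hand side only. Hence $R_T$ is convex and piecewise linear.

Triangulate $X_m$ so that $R_T$ is affine on each simplex. Choose an optimal solution at each vertex and interpolate linearly. The interpolated solutions are feasible and optimal for (6), so Theorem 3 applies to them. The rest of (i) follows from Lemma 2 and the compactness of $X$.

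For (ii), fix $T\ge k_0(1+\tau(x))$. The feasible polyhedron of (6) is pointed and does not depend on $\alpha$. The objective values of its finitely many vertices are rational functions of $\alpha$, continuous on $[\alpha_0,1]$. One vertex is therefore optimal on an interval $[\alpha_x,1]$. Continue it by (7), which does not depend on $\alpha$. ||

## IV. THE THREE RANK MODEL

The examples below use the faculty promotion matrix of [9, Section V], with constant size:

$$Q=\begin{bmatrix}.71&.12&0\\0&.8&.1\\0&0&.93\end{bmatrix}.$$

Each has one staff restriction, made homogeneous by $xe=1$. Without restrictions, the steady states form the triangle with vertices

$$y^1=(35,21,30)/86,\qquad y^2=(0,7,10)/17,\qquad y^3=(0,0,1),$$

where $y^i$ appoints only in rank $i$. The first two examples also use the costs $c=(20,28,34)^\top$ and $d=2e$ of [9]. For these, $y^1g<y^2g<y^3g$.

**Example 1: the average cost conjecture fails without (H).**

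Require $7x_3\le10x_2$. Then $Y$ is the segment $[y^1,y^2]$, on which $yg$ is a strictly increasing affine function $\phi(y_3)$. Every feasible path satisfies

$$x_3(t+1)\ge.1x_2(t)+.93x_3(t)\ge x_3(t).$$

Limit points of its time averages lie in $Y$, so $\overline W(x)\ge\phi(x_3)$. In particular, $\overline W(y)=yg>g^*$ for $y\in\operatorname{ri}Y$. This contradicts Theorem 4(iii) of the report [9], which asserts that the bound $g^*$ is tight at such points.

Now fix $x'\in\operatorname{ri}X$. For $0<\varepsilon\le1$ and $i=1,2$, the points $\varepsilon x'+(1-\varepsilon)y^i$ lie in $\operatorname{ri}X$. For $i=2$ their optimal average cost is at least $y^2g-O(\varepsilon)$. For $i=1$ it is at most $y^1g+O(\varepsilon)$, by mixing paths. Hence $\overline W$ is not constant on $\operatorname{ri}X$.

**Example 2: the logarithmic horizon is needed, and piecewise linearity fails on $X$ as a whole.**

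Require $x_3\le x_2+.15$. Then $y^*=y^1$ and $J$ is empty. The strict cost inequalities give (R1), so the system is regular by Theorem 2. Every feasible path satisfies

$$x_3(t+1)-.5\ \ge\ 1.03\,(x_3(t)-.5). \tag{1}$$

Consequently $x_3\le.5$ on $X$. From the steady state $\bar y=(.15,.35,.5)$, the value $x_3(t)=.5$ is forced, and then so is $x_2(t)=.35$. The only feasible path from $\bar y$ is constant.

The point $y^\circ$ is interior to $X$ within $S$. Thus $x^\varepsilon=\varepsilon y^\circ+(1-\varepsilon)\bar y$ has distance of order $\varepsilon$ from the boundary. By (1), every path from $x^\varepsilon$ has $x_3(t)\ge.4$ while $1.03^t\le1/(5\varepsilon)$. Rule (7) brings $x_3$ below $.4$ in a bounded number of periods, since $y_3^*<.35$. It cannot therefore be adopted before a time of order $\log(1/\varepsilon)$. So the order of the horizon in Theorem 3(iii) is best possible.

Let $\bar r\ge.052\kappa$ be the loss per period at $\bar y$, so that its total loss is $\alpha\bar r/(1-\alpha)$. Take $\varepsilon=(1+\gamma)^{-j}$, and suppose $\alpha(1+\gamma)\ge1+\gamma/2$. From $x^\varepsilon$, follow the path of Lemma 2(i) built from $\bar y$, and then the path (1) of Section I. The loss is at most

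$$\sum_{t=1}^j\alpha^t\big[\bar r+k(1+\gamma)^{t-j}\big]+k\alpha^j\ \le\ \frac{\alpha\bar r}{1-\alpha}-\alpha^j\Big[\frac{\alpha\bar r}{1-\alpha}-k\Big].$$

For all $\alpha<1$ close enough to one, the last bracket exceeds one. Since $\alpha^j/\varepsilon\to\infty$, the slope of $W_\alpha$ at $\bar y$ in the direction of $y^\circ$ is $-\infty$.

The function $W_\alpha$ is convex, and it is lower semicontinuous by compactness of the set of paths. It is therefore continuous on $[\bar y,y^\circ]$, and must have infinitely many pieces there. This disproves the conjecture of [9] that $W_\alpha$ is piecewise linear on all of $C^\infty$. It also shows that the piecewise linear bound $V_\alpha$ is not exact on $\operatorname{ri}X$.

**Example 3: light discounting and (R2) are needed.**

Take $c=(0,0,1)^\top$ and $d=0$. For a parameter $\mu\ge1$, put $\sigma=9.3+10\mu$ and require

$$x_2+\sigma x_3\ge.35+.5\sigma .$$

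At $y^*=(.15,.35,.5)$, the zero slacks are $u_3$ and this restriction. Their prices are $1/(1+\alpha\mu)$ and $.1\alpha/(1+\alpha\mu)$, which are positive for every $\alpha\in(0,1]$. Thus (R1) holds, and for every $\alpha<1$ the cost is $\ell_\alpha$ plus a nonnegative loss. Since $\chi(z)=-(z+\mu)$, the system is regular when $\mu>1$.

Put $b=.1\xi_2+.93\xi_3$. The only step without loss leads to $y^*+b(\sigma-1,-\sigma,1)$, and it replaces $b$ by $-\mu b$. This step is feasible near $y^*$. So is a direct step to $y^*$ when $b\le0$. Hence all points near $y^*$ that satisfy the restriction lie in $X$.

Let $\mu>1$ and $\alpha<1/\mu$. The least loss is attained, and is zero only if $b=0$, because $(-\mu)^tb$ must stay bounded. For small $b\ne0$, take steps without loss until $|b|$ reaches a fixed small threshold, and then return to $y^*$ in at most two steps. The loss is

$$O(|b|^\nu),\qquad \nu=\log(1/\alpha)/\log\mu>1 .$$

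Thus, near $y^*$, the function $W_\alpha-\ell_\alpha$ vanishes on the line $b=0$, is positive off it, and is $o(|b|)$. That line enters the interior of $X$ from $y^*$ in the direction $(8.3,-9.3,1)$. So $W_\alpha$ is not locally piecewise linear on $\operatorname{ri}X$.

It follows that $\alpha_0\ge1/\mu$ in this example, and no single $\alpha_0<1$ serves all regular systems. At $\mu=1$, where only (R2) fails, the optimal path from a point near $y^*$ with $b\ne0$ oscillates forever, for every $\alpha<1$.
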